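# Dichotomy Theorems for Same-System Runoff Elections under Pure Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Which scoring rules are hard to manipulate when ties are settled by running the same rule again on the tied winners? For unweighted voters, hardness was known for Veto and HalfApproval. We answer the question for all polynomial-time computable pure scoring rules, with and without revoting. Coalitional manipulation is in P for Plurality and Triviality (up to finitely many scoring vectors) and is NP-complete for every other such rule. With a fixed number of manipulators, the problem is in P if a bounded number of changes to each scoring vector makes all entries after the first equal, and otherwise it is not in P unless FPT = W[2]. For Borda, one manipulator already gives NP-completeness. Bribery is NP-complete for every such rule except Triviality. The NP-hardness proofs do not use purity, and they allow any runoff scoring rule that is nontrivial for all large numbers of candidates.

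## 1 Introduction

An election rule can produce a tie, and the way the tie is resolved affects how hard the election is to manipulate. Narodytska and Walsh [NW13] studied the systems $X$ THEN $Y$, in which the winners under $X$ contest a runoff under $Y$. Fitzsimmons, Hemaspaandra, and Hemaspaandra [FHH16] studied $X$ THEN $X$, both when the votes carry over to the runoff and when the manipulators may revote.

For weighted voters, that paper classifies all scoring protocols. For unweighted voters it shows that Plurality stays easy, that Veto becomes NP-complete, and that HalfApproval becomes NP-complete even with one manipulator. Each of the two hardness proofs is built around the particular vectors of its rule.

The present paper asks whether those two rules are special. Exactly which scoring rules does a same-system runoff make hard for unweighted manipulators? One might expect no clean answer, since for one-round unweighted manipulation Hemaspaandra and Schnoor [HS16] conjecture that no dichotomy exists. With a runoff there is one. For pure scoring rules we prove the following, in each case with and without revoting.

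* Coalitional manipulation is NP-complete unless every vector of the rule is trivial or a plurality vector, in which case it is in P.
* For a fixed number of manipulators, what matters is the number $d(m)$ of entries that must be changed to make $\alpha_2,\ldots,\alpha_m$ equal in the rule's $m$-candidate vector. The problem is in P if $d$ is bounded. If $d$ is unbounded it is not in P unless FPT = W[2], and if $d$ grows polynomially it is NP-complete.
* Bribery is NP-complete unless every vector of the rule is trivial. Thus Plurality, which survives the first result, is hard here. Bribery with runoffs is listed as an open direction in [FHH16], whose authors mention preliminary results on it.

The obstacle to such general statements is that the attacker chooses who reaches the runoff, and so also chooses which scoring vector is used there. Under Veto, the vectors of different lengths are all alike. In general a reduction has to cope with exponentially many possible runoffs, held under vectors that may have little in common.

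Section 4.2 gives a construction that does this. It produces polynomially many votes that tie all candidates under every scoring vector. When a few candidates are removed, those same votes test a prescribed system of linear inequalities on the removed set, and they do so under every nontrivial scoring vector.

## 2 Related Work

Our starting point is [FHH16]. From its Veto and HalfApproval proofs we take the plan of encoding a solution in the set of first-round winners, and of using sure losers to hide the runoff's structure from the first round. Our theorems contain those two results as special cases. The THEN operator and the idea of revoting are from [NW13].

Obraztsova, Elkind, and Hazon [OEH11] show that a specially designed polynomial-time tie-breaking rule makes single-voter manipulation hard for a large class of scoring rules. In our results the tie-breaker is the voting rule itself. Aziz et al. [AGM+13] obtain hardness for some scoring rules when ties are broken by a random vote. Elkind and Lipmaa [EL05] and Davies, Narodytska, and Walsh [DNW12] obtain hardness from rounds that eliminate weak candidates. Our elections have at most two rounds, and the second is held only after a tie.

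Pure scoring rules were introduced by Betzler and Dorn [BD10]. For one-round elections, dichotomies are known for weighted manipulation [HH07], for control by adding voters [HHS14], and for bribery and control by deleting voters [HS16]. Hemaspaandra and Schnoor also prove that one-round unweighted manipulation is in P whenever the number of distinct entries per vector is bounded. We use three devices from this literature: setting scores with the help of a dummy candidate [HHS14, Lemma 4.7], choosing the reduction after inspecting the vector [HHS14], and forcing a block of candidates into the last positions [HS16].

Our construction is in the spirit of McGarvey's [McG53], which prescribes pairwise outcomes, and of Saari's work [Saa89] on which outcomes scoring rules can produce on subsets of the candidates. We need a profile of polynomial size that serves many subsets and all vectors at once. The averaging modulo a prime that gives this is the familiar device behind pairwise independent hashing [CW79].

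## 3 Preliminaries

Votes are unweighted linear orders of the candidates and are listed one by one. We write $\|A\|$ for the size of a set $A$.

A *scoring vector* is a rational vector $\alpha=(\alpha_1,\ldots,\alpha_m)$ with $\alpha_1\ge\cdots\ge\alpha_m$. Each vote gives $\alpha_j$ points to its $j$th candidate, and the candidates with the highest total win. The vector is *trivial* if $\alpha_1=\alpha_m$, and it is a *plurality vector* if $\alpha_1>\alpha_2=\alpha_m$. Shifting and positive scaling do not affect the winners, so a nontrivial vector can be *normalized* to have $\alpha_1=1$ and $\alpha_m=0$.

A *scoring rule* $X$ supplies a vector $\alpha^m$ for each number $m$ of candidates. We always require that $\alpha^m$ be computable in time polynomial in $m$. The rule is *pure* if each $\alpha^m$ results from deleting one entry of $\alpha^{m+1}$. It is *eventually nontrivial* if $\alpha^m$ is nontrivial for all large $m$. A pure rule with one nontrivial vector is eventually nontrivial.

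**Definition 3.1** For a vector $\alpha$ of length $m$, let $d(\alpha)$ be the number of entries among $\alpha_2,\ldots,\alpha_m$ that differ from a most frequent value of these entries. For a rule $X$, let $d_X(m)=d(\alpha^m)$.

So $d(\alpha)=0$ exactly when $\alpha$ is trivial or a plurality vector. If $X$ is pure then $d_X$ is nondecreasing, because passing from $\alpha^{m+1}$ to $\alpha^m$ deletes one element from the multiset of entries after the first.

In $X$ THEN $Y$, a unique winner under $X$ wins overall. If there are several winners, they contest an election under $Y$, with the votes restricted to them, and its winners win overall.

**Name:** $X$-CUCM-runoff (constructive unweighted coalitional manipulation).

**Given:** Candidates $C$, a list $V$ of votes, a number $k$ of manipulators in unary, and $p\in C$.

**Question:** Can $k$ votes be added to $V$ so that $p$ is an overall winner under $X$ THEN $X$?

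In $X$-CUCM-revoting the manipulators may cast new votes in the runoff. Following the one-round bribery problem of [FHH09], $X$-bribery-runoff has the same input and asks whether $p$ can be made an overall winner by rewriting at most $k$ votes of $V$. In $X$-bribery-revoting the bribed votes may be rewritten again for the runoff. The four problems are defined in the same way for $X$ THEN $Y$, and all of them are in NP.

We reduce from Hitting Set. An instance $I$ consists of a set $U$, a family $\mathcal E$ of $f\ge1$ subsets of $U$, and an integer $h$ with $1\le h\le\|U\|$. The question is whether some set of at most $h$ elements meets every member of $\mathcal E$. This problem is NP-complete, and it is W[2]-complete with parameter $h$ (see [CFK+15]).

## 4 Results

We first state the classifications and prove them from a single lemma about constructing elections. We then prove that lemma, and finally apply the classifications to familiar rules.

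### 4.1 Classification Theorems

**Theorem 4.1** *Let $X$ be a pure scoring rule. If every vector of $X$ is trivial or a plurality vector, then $X$-CUCM-runoff and $X$-CUCM-revoting are in P. Otherwise both are NP-complete.*

**Theorem 4.2** *Let $X$ be a pure scoring rule and fix $k\ge1$. Each of $X$-CUCM-runoff and $X$-CUCM-revoting, restricted to exactly $k$ manipulators, is*

1. *in P if $d_X$ is bounded;*
2. *not in P if $d_X$ is unbounded, unless FPT = W[2];*
3. *NP-complete if, for some $\eta>0$, we have $d_X(m)\ge m^\eta$ for all large $m$.*

**Theorem 4.3** *Let $X$ be a pure scoring rule. If every vector of $X$ is trivial, then $X$-bribery-runoff and $X$-bribery-revoting are in P. Otherwise both are NP-complete.*

By the remarks on purity in Section 3, all the NP-completeness claims above are the case $Y=X$ of the following theorem.

**Theorem 4.4** *Let $X$ and $Y$ be scoring rules, not necessarily pure, with $Y$ eventually nontrivial. The following hold for $X$ THEN $Y$, with and without revoting.*

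1. *If $d_X(m)\ge1$ for all large $m$, then manipulation is NP-complete, and it is W[2]-hard when parameterized by the number of manipulators.*
2. *If, for some $\eta>0$, we have $d_X(m)\ge m^\eta$ for all large $m$, then manipulation is NP-complete for each fixed number $k\ge1$ of manipulators.*
3. *If $X$ is eventually nontrivial, then bribery is NP-complete.*

#### 4.1.1 Polynomial-Time Cases

The easy case of Theorem 4.3 is immediate, since everyone always wins. The easy case of Theorem 4.1 is essentially the observation on Plurality in [FHH16].

**Proposition 4.5** *If $d_X(m)=0$ for all $m$, then it is optimal for all manipulators to rank $p$ first in both rounds.*

**Proof.** If the first-round vector is trivial, then everyone wins both rounds. Otherwise it is a plurality vector. Let $W$ be the winner set when all manipulators rank $p$ first. If $p\notin W$ then no manipulation succeeds, and if $W=\{p\}$ then this one succeeds.

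In the remaining case, any manipulator who does not rank $p$ first causes $p$ to fall behind the other members of $W$. So every successful manipulation leads to the runoff on $W$. There too, ranking $p$ first is optimal. ❑

The next proposition gives part 1 of Theorem 4.2.

**Proposition 4.6** *If $X$ is pure, then both manipulation problems, with $m$ candidates and $k$ manipulators, can be solved in time $m^{8k(d_X(m)+1)}$ times a polynomial in the input size.*

**Proof.** Let $b=d_X(m)+1$. Equal entries of a scoring vector are consecutive, and $d_X$ is nondecreasing. So in each vector of $X$ of length at most $m$, all entries other than the first $b$ and the last $b$ are equal. In either round, then, the points given by a vote depend only on its first $b$ and last $b$ participating candidates, in order.

Call a vote *standard* if, outside its first $2b$ and last $2b$ positions, its candidates are sorted by name. There are at most $m^{4b}$ standard votes, and if $m\le4b$ every vote is standard.

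Let $m>4b$, and consider any vote and any $W\subseteq C$. Leave the first $b$ and last $b$ positions alone, and rearrange the middle part as follows.

* Move its first $b$ members of $W$ to its front, preserving their order.
* Move the last $b$ of its remaining members of $W$ to its end, preserving their order.
* Sort the rest of the middle part by name.

If fewer than $b$ members of $W$ are available at either step, move all that are available. The result is a standard vote that gives the same points as the original, both on $C$ and on $W$.

Apply this to a successful manipulation, with $W$ its set of first-round winners. It follows that we need only try one standard vote per manipulator, or two if revoting is allowed. ❑

#### 4.1.2 Hard Cases of Manipulation

Fix a Hitting Set instance $I=(U,\mathcal E,h)$. Let
$$S=\{1,\ldots,h\}\times U,\qquad n=\|S\|.$$
The members of $S$ will be candidates. A *selection* is a set $H=\{(1,u_1),\ldots,(h,u_h)\}\subseteq S$. It is *good* if $\{u_1,\ldots,u_h\}$ meets every member of $\mathcal E$. So $I$ is a yes-instance exactly if a good selection exists.

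Under some vectors it is easy to knock a few chosen candidates out of a tie, and under others it is easy to lift a few into one. We therefore use two *modes*. In *drop mode* we let $D(H)=H$, and in *keep mode* we let $D(H)=S-H$. In both, $D(H)$ is the set of candidates whose removal encodes $H$.

Let $N(q)$ be the least prime that is at least $250nfq^3$. By Bertrand's postulate, $N(q)\le500nfq^3$. An *action* either adds at most $k$ votes or rewrites at most $k$ votes.

**Lemma 4.7** *Suppose we are given $I$, a mode, integers $k\ge1$ and $q\ge n$, and*

* *a normalized vector $\alpha$ of length $m\ge2N(q)$;*
* *a set $C$ of $m$ candidates, and a set $R\subseteq C$ of size $N(q)$ that contains $S$ and a candidate $p\notin S$;*
* *a list $V_0$ of votes over $C$;*
* *for each $c\in R$, a target $\tau(c)$, written as a sum of $k$ differences of entries of $\alpha$, with $\tau(p)=k$.*

*In time polynomial in the size of these data, we can construct a list $V$ of votes that contains $V_0$ and has the following properties.*

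1. *After any action, the winners under $\alpha$ are exactly the members of $R$ that maximize*
$$\mathrm{ex}(c)=(\text{change in the score of }c\text{ caused by the action})-\tau(c).$$
2. *Let $D\subseteq R-\{p\}$ with $\|D\|\le q$. Consider the election on $R-D$ under any nontrivial vector, with the votes obtained from $V$ by any action. If $I$ is a no-instance, then $p$ is not a winner. If $D=D(H)$ for a good selection $H$, then $p$ is the unique winner.*

We prove this in Section 4.2. Since $\alpha_m=0$, a sum of $k$ entries of $\alpha$ is an allowed target. Since $\tau(p)=k$, we always have $\mathrm{ex}(p)\le0$.

To obtain a reduction from the lemma, it suffices to choose the targets so that two conditions hold.

**(Reach)** For each selection $H$, some permitted action makes $\mathrm{ex}$ negative on $D(H)$ and zero on $R-D(H)$.

**(Limit)** Whenever a permitted action makes $p$ a first-round winner, at most $q$ members of $R$ fail to be first-round winners.

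Indeed, suppose that both hold and that all vectors of $Y$ of length at least $n$ are nontrivial. We have $N(q)-q\ge249n$. So whenever $p$ wins the first round, a runoff is held, and its vector is nontrivial. If $I$ is a yes-instance, then by (Reach) and the lemma $p$ can be made the unique overall winner without revoting. If $I$ is a no-instance, then by (Limit) and the lemma $p$ cannot be made an overall winner even with revoting.

For a given $k$, define
$$N_1=N(n),\qquad q_2=n+kN_1,\qquad m^*=2N(q_2).$$
These numbers are polynomially bounded in $k$ and the size of $I$. Throughout, $F=R-S-\{p\}$.

**Proposition 4.8** *Let $\alpha$ be a normalized vector of length $m\ge m^*$ with $k\cdot d(\alpha)\ge2h$. We can choose, in polynomial time, data for Lemma 4.7 such that (Reach) and (Limit) hold for $k$ manipulators.*

**Proof.** Let $V_0$ be empty. Whenever we specify the positions of the members of $R$ in a vote, the members of $C-R$ fill the other positions.

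*Case 1: $d(\alpha)\ge N_1$.* Use drop mode with $q=n$, so that $\|R\|=N_1$. List $R-\{p\}$ as $c_1,\ldots,c_{N_1-1}$, with the members of $S$ first. The *low position* of $c_i$ is $m-N_1+1+i$. For $i\le n$, the *high position* of $c_i$ is $1+i$. All these positions are distinct because $m\ge2N_1$. The low positions of the members of $F$ are the last $\|F\|$ positions.

The high position of $c_i$ is worth strictly more than its low position. Otherwise the $m-N_1+1$ positions from the one to the other would have equal values, giving $d(\alpha)\le N_1-2$.

For $c\in S$, let $\tau(c)$ be $k$ times the value of its high position. For $c\in F$, let $\tau(c)$ be $k$ times the value of its low position.

For (Reach), every manipulator ranks $p$ first, puts the members of $F\cup H$ in their low positions, and puts the members of $S-H$ in their high positions.

For (Limit), note that each vote gives the members of $F$, in total, at least the sum of the last $\|F\|$ entries of $\alpha$. Hence
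$$\sum_{c\in F}\mathrm{ex}(c)\ge0. \tag{1}$$
If $p$ wins the first round, then $\mathrm{ex}(c)\le\mathrm{ex}(p)\le0$ for every $c\in F$. By (1), all these numbers are zero. So all of $F$ wins the first round, and at most $\|S\|=q$ members of $R$ do not.

*Case 2: $d(\alpha)<N_1$.* Use $q=q_2$. Let $\gamma$ be a most frequent value among $\alpha_2,\ldots,\alpha_m$. Call a position $j\ge2$ *flat* if $\alpha_j=\gamma$. There are $m-1-d(\alpha)\ge m-N_1\ge\|R\|$ flat positions.

A *slot* is a pair consisting of a manipulator and a position $j\ge2$ that is not flat. There are $k\cdot d(\alpha)\ge2h$ slots. So we can choose $h$ distinct slots that are all worth less than $\gamma$ or all worth more than $\gamma$. Let $\gamma_i$ be the value of the $i$th chosen slot. Set $\tau(c)=k\gamma$ for $c\in F$, and treat $S$ as follows.

* If the chosen slots are worth less than $\gamma$, use drop mode and set $\tau(c)=k\gamma$ for $c\in S$.
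* If they are worth more than $\gamma$, use keep mode and set $\tau((i,u))=(k-1)\gamma+\gamma_i$ for $(i,u)\in S$.

For (Reach), all manipulators rank $p$ first. For each $i$, the member $(i,u_i)$ of $H$ is placed in the $i$th chosen slot. Every other placement of a member of $R$ uses a flat position. In drop mode exactly the members of $H$ fall short of their targets, and in keep mode exactly the members of $S-H$ do. All other members of $R$ meet their targets exactly.

For (Limit), suppose that $p$ wins the first round. A member $c$ of $F$ that occupies no slot gets at least $\gamma$ from every manipulator. So $\mathrm{ex}(c)\ge0\ge\mathrm{ex}(p)$, and $c$ also wins. There are fewer than $kN_1$ slots, so at most $n+kN_1=q$ members of $R$ do not win. ❑

**Proof of Theorem 4.4, parts 1 and 2.** Add unused elements to $U$, if necessary, so that the hypotheses on $X$ and $Y$ hold at all lengths at least $n$. This does not change $h$. We apply Proposition 4.8 to the normalized form of $\alpha^m$.

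For part 1, take $k=2h$ and $m=m^*$. The number of manipulators depends only on $h$, so this is also a parameterized reduction. For part 2, keep the fixed $k$ and choose a polynomially bounded $m\ge m^*$ with $m^\eta\ge2h$. ❑

**Proof of Theorem 4.2, part 2.** The rule $X$ is eventually nontrivial, so we may pad $U$ as above with $Y=X$. Let $g(h)$ be the least $m$ with $d_X(m)\ge2h$. The function $g$ is computable. Because $d_X$ is nondecreasing, Proposition 4.8 applies with $m=\max(m^*,g(h))$.

The reduction runs in time polynomial in $g(h)$ and the size of $I$. A polynomial-time manipulation algorithm would therefore put Hitting Set, with parameter $h$, in FPT. ❑

#### 4.1.3 Hard Cases of Bribery

**Proof of Theorem 4.4, part 3.** Pad $U$ so that the vectors of $X$ and $Y$ of length at least $n$ are nontrivial. Let $k=h$ and $m=m^*$, and let $\alpha$ be the normalized form of $\alpha^m$. We use drop mode and verify (Reach) and (Limit) for actions that rewrite at most $k$ votes.

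*Case 1: $d(\alpha)\ge N_1$.* Take $q=n$. Let $v$ be a vote with $F$ in its first $\|F\|$ positions and $p$ last, and let $V_0$ consist of $k$ copies of $v$. Start with the targets from Case 1 of Proposition 4.8, and subtract from each candidate's target $k$ times the points that candidate gets from $v$. We still have $\tau(p)=k$.

For (Reach), rewrite the $k$ copies of $v$ into the vote used in that case.

For (Limit), let $\theta\le0$ be the sum of the last $\|F\|$ entries of $\alpha$ minus the sum of the first $\|F\|$ entries. Rewriting any one vote changes the total score of $F$ by at least $\theta$. So an action changes it by at least $k\theta=\sum_{c\in F}\tau(c)$. Thus (1) holds, and (Limit) follows as before.

*Case 2: $d(\alpha)<N_1$.* Take $q=q_2$. For each $x\in S$, let $V_0$ contain a vote with $x$ first and $p$ last. Set $\tau(c)=0$ for all $c\in R-\{p\}$.

For (Reach), exchange $x$ and $p$ in the vote for $x$, for each $x\in H$. Then $p$ gains $k$ points, each member of $H$ loses one point, and no other score changes.

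For (Limit), let $\gamma$ be a most frequent value among $\alpha_2,\ldots,\alpha_m$. A candidate who loses points when a vote is rewritten either had more than $\gamma$ from that vote before, or has less than $\gamma$ from it afterward. At most $d(\alpha)+1\le N_1$ positions have a value other than $\gamma$. So at most $kN_1\le q$ candidates lose points in the whole action. Every other $c\in R-\{p\}$ has $\mathrm{ex}(c)\ge0\ge\mathrm{ex}(p)$, and so wins the first round if $p$ does. ❑

### 4.2 The Wheel Construction

It remains to prove Lemma 4.7. We begin with the idea.

The rotations of a cyclic order treat all candidates alike. If a candidate $x$ is removed, the rotation that began with $x$ becomes an extra vote. In it, the successor of $x$ is first and the predecessor of $x$ is last. So, whatever the scoring vector, removing $x$ is better for its successor than for its predecessor by the full range of the vector. We use this to make one candidate's score depend on another's absence. Removal also affects everyone else, but averaging over many cyclic orders makes those effects nearly equal.

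Call a list of votes *balanced* if each candidate occupies each position equally often.

**Lemma 4.9** *Let $S$, $T$, and $\{p\}$ be disjoint subsets of a set $R$, let $n=\|S\|\ge1$, and let $q\ge1$. For each $c\in T$, let*
$$\ell_c(D)=b_c+\sum_{x\in S\cap D}a_{c,x},$$
*where $a_{c,x}\in\{-1,0,1\}$ and $b_c$ is an integer with $|b_c|\le n$. Suppose that $N=\|R\|$ is a prime with $N\ge50n(\|T\|+1)q^2$, and let $Z$ be a set of $N$ further candidates.*

*In time polynomial in $N$ we can construct a balanced list $P$ of votes over $R\cup Z$ with the following property. Let $D\subseteq R-\{p\}$ with $\|D\|\le q$, restrict $P$ to $W=R-D$, and count points using any normalized vector $\beta$. Then:*

1. *Each $c\in T\cap W$ with $\ell_c(D)>0$ has at least one point more than $p$.*
2. *If $D\subseteq S$ and $\ell_c(D)\le0$ for all $c\in T$, then $p$ has at least one point more than every other member of $W$.*

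**Proof.** *The votes.* Identify $R$ with the integers modulo $N$. For $1\le t\le N-1$, let $\sigma_t$ be the cyclic order in which each $y$ is followed by $y+t$. For a cyclic order $\sigma$ of $R$, let $\sigma[y]$ be the linear order that starts at $y$ and follows $\sigma$.

The *wheel* of $\sigma$ is obtained by inserting one member of $Z$ immediately before each member of $R$ and taking all $2N$ rotations as votes. Restricted to $R$, it consists of two copies of each $\sigma[y]$. We use two gadgets.

* $\mathrm{Link}(x,y)$, for distinct $x,y\in R$. For each $t$, obtain $\sigma'_t$ from $\sigma_t$ by moving $y$ to the place immediately after $x$. Take the wheels of $\sigma'_1,\ldots,\sigma'_{N-1}$.
* $\mathrm{Bonus}(y)$, for $y\in R$. For each $t$, form the wheel of $\sigma_t$, except that before taking rotations we move the member of $Z$ that follows $y$ to the place immediately before $y$. Restricted to $R$, this modified wheel has one more copy of $\sigma_t[y]$ and one fewer copy of $\sigma_t[y+t]$ than the ordinary one.

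Both gadgets are unions of full sets of rotations, so they are balanced. Put $a_{p,x}=0$ for all $x\in S$. The list $P$ consists of

* $1+a_{c,x}$ copies of $\mathrm{Link}(x,c)$ and $1-a_{c,x}$ copies of $\mathrm{Link}(c,x)$, for each $c\in T\cup\{p\}$ and $x\in S$;
* $2(n+b_c)$ copies of $\mathrm{Bonus}(c)$, for each $c\in T$;
* $2n+1$ copies of $\mathrm{Bonus}(p)$.

The total number $G$ of gadgets is at most $6n(\|T\|+1)$, and each has $2N(N-1)$ votes.

*An averaging estimate.* Fix $D$, $W$, and $\beta$, and let $w=\|W\|$. Extend $\beta$ by setting $\beta_j=1$ for $j<1$ and $\beta_j=0$ for $j>w$. Let
$$B=\sum_{j=1}^{w}\beta_j=\sum_{j=1}^{N-1}\beta_j,\qquad \mu=\frac{B}{N-1}\in[0,1].$$
We write $A\pm E$ for a number within $E$ of $A$. Suppose that $\pi$ is a permutation of $\{1,\ldots,N-1\}$ and that integers $\rho_t$ satisfy $|\rho_t-\pi(t)|\le q$ for all $t$. Then
$$\sum_{t=1}^{N-1}\beta_{\rho_t}=B\pm q. \tag{2}$$
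Indeed, the sum lies between $\sum_{j=1}^{N-1}\beta_{j+q}$ and $\sum_{j=1}^{N-1}\beta_{j-q}$, and shifting the indices by one changes such a sum by at most 1.

For distinct $e,c\in R$, let $\delta_\sigma(e,c)$ be the number of steps from $e$ to $c$ along $\sigma$. We use two facts.

(a) As $t$ varies, $\delta_{\sigma_t}(e,c)\equiv(c-e)t^{-1}\pmod N$ takes each of the values $1,\ldots,N-1$ once, since $N$ is prime.

(b) For $c\in W$, the position of $c$ in $\sigma[e]$ restricted to $W$ lies between $\delta_\sigma(e,c)+1-q$ and $\delta_\sigma(e,c)+1$. If $e\in D$, it is at most $\delta_\sigma(e,c)$.

Let $\mathrm{pts}(v,c)$ be the points that $c\in W$ gets from the order $v$ restricted to $W$. The orders $\sigma[e]$ with $e\in W$ restrict to the $w$ rotations of one cyclic order of $W$. Hence the wheel of $\sigma$ gives $c$ exactly
$$2B+2\sum_{e\in D}\mathrm{pts}(\sigma[e],c) \tag{3}$$
points. Put $\Lambda=2(N-1+\|D\|)B$. Below, a condition in square brackets stands for 1 if it holds and 0 otherwise.

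*The effect of a link.* Consider $\mathrm{Link}(x,y)$, and let $e\in D$ and $c\in W$. We estimate $\sum_t\mathrm{pts}(\sigma'_t[e],c)$.

First suppose that $\{e,c\}\ne\{x,y\}$. Let $\bar e$ and $\bar c$ be $e$ and $c$ with $y$ replaced by $x$. They are distinct. Let $\delta$ be the number of steps from $\bar e$ to $\bar c$ in $\sigma_t$ with $y$ deleted. Both $\delta_{\sigma_t}(\bar e,\bar c)$ and $\delta_{\sigma'_t}(e,c)$ lie in $\{\delta,\delta+1\}$, so they differ by at most 1. By (b), the position of $c$ in $\sigma'_t[e]$ restricted to $W$ is within $q$ of $\delta_{\sigma_t}(\bar e,\bar c)$. By (a) and (2), the sum is $B\pm q$.

If $(e,c)=(x,y)$, then $c$ is first in every one of the restricted orders, and the sum is $N-1=B+(N-1)(1-\mu)$. If $(e,c)=(y,x)$, then $c$ is last in every one, and the sum is $0=B-(N-1)\mu$.

Summing (3) over $t$, we find that $\mathrm{Link}(x,y)$ gives $c$
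$$\Lambda+2(N-1)\Big((1-\mu)\,[c=y,\ x\in D]-\mu\,[c=x,\ y\in D]\Big)\pm2q^2 \tag{4}$$
points.

*The effect of a bonus.* By (3), (a), (b), and (2), the ordinary wheels of $\sigma_1,\ldots,\sigma_{N-1}$ give each $c\in W$ a total of $\Lambda\pm2q^2$ points. The gadget $\mathrm{Bonus}(y)$ adds to this
$$\sum_t\mathrm{pts}(\sigma_t[y],c)-\sum_t\mathrm{pts}(\sigma_t[y+t],c).$$
The order $\sigma_t[y+t]$ is $\sigma_t[y]$ with $y$ moved from first to last. So if $c=y$, the difference is $N-1$. If $c\ne y$, then in both restricted orders the position of $c$ is within $q$ of $\delta_{\sigma_t}(y,c)$, and each of the two sums is $B\pm q$. Thus $\mathrm{Bonus}(y)$ gives $c$
$$\Lambda+(N-1)[c=y]\pm4q^2 \tag{5}$$
points.

*Adding up.* By (4) and (5), the score of $c\in W$ in $P$ is
$$G\Lambda+2(N-1)\,s(c)\pm4Gq^2,$$
where $s(c)$ collects the bracketed terms. For $c\in T\cup\{p\}$, each $x\in S\cap D$ contributes
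$$(1+a_{c,x})(1-\mu)-(1-a_{c,x})\mu=a_{c,x}+1-2\mu$$
to $s(c)$, and each copy of $\mathrm{Bonus}(c)$ contributes $1/2$. Let $\kappa=n+(1-2\mu)\|S\cap D\|$, and note that $\kappa\ge0$. Then
$$s(p)=\kappa+\tfrac12,\qquad s(c)=\kappa+\ell_c(D)\quad\text{for }c\in T\cap W.$$
If $D\subseteq S$, then every other $c\in W$ has $s(c)=0$. This is because such a candidate has no bonus and is linked only to members of $T\cup\{p\}$, none of which is in $D$.

The values $\ell_c(D)$ are integers. So in each comparison claimed by the lemma, the values of $s$ differ by at least $1/2$ in the claimed direction. The scores therefore differ by at least
$$N-1-8Gq^2\ \ge\ N-1-48n(\|T\|+1)q^2\ \ge\ 1.\qquad ❑$$

Because $P$ is balanced, we can repeat it as often as we like without affecting the comparisons within $R$ in the first round. This lets us control the two rounds separately.

**Proof of Lemma 4.7.** For $D\subseteq R$, let $\mathrm{Sel}(D)$ be $S\cap D$ in drop mode and $S-D$ in keep mode. Consider the $f+1$ inequalities
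$$\|\mathrm{Sel}(D)\|-h\le0,\qquad 1-\|\mathrm{Sel}(D)\cap(\{1,\ldots,h\}\times E)\|\le0\quad(E\in\mathcal E).$$
In either mode, each left-hand side has the form required of $\ell_c$ in Lemma 4.9. If $D=D(H)$ for a good selection $H$, then all the inequalities hold. Conversely, if they all hold for some $D$, then the second coordinates of $\mathrm{Sel}(D)$ form a hitting set of size at most $h$.

Assign $q+1$ different members of $R-S-\{p\}$ to each inequality, and let $T$ be the set of all of them. We have $\|T\|+1=(f+1)(q+1)+1\le5fq$. So there are enough candidates for this, and $N(q)$ meets the size requirement of Lemma 4.9. Choose $Z\subseteq C-R$ of size $N(q)$, and let $P$ be the list given by that lemma.

The list $V$ has three parts.

(i) All $m$ rotations of each vote in $V_0$.

(ii) Blocks that adjust the first-round scores. Fix $z\in Z$. Given $c\in R$ and positions $i<j$, take a vote with $z$ in position $i$ and $c$ in position $j$. Form its $m$ rotations, and then exchange $z$ and $c$ in the original vote only. Compared with the common score that the rotations give, $c$ gains $\alpha_i-\alpha_j$ and $z$ loses that amount. If $\tau(c)=\sum_{r=1}^k(\alpha_{i_r}-\alpha_{j_r})$, then
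$$k-\tau(c)=\sum_{r=1}^k\big((\alpha_1-\alpha_{i_r})+(\alpha_{j_r}-\alpha_m)\big).$$
So at most $2k$ blocks let $c$ gain $k-\tau(c)$. We include these for each $c\in R$, together with $2k+1$ blocks that each let $c$ gain $\alpha_1-\alpha_m=1$.

(iii) $K+2k+1$ copies of $P$, where $K$ is the number of votes in (i) and (ii). The candidates outside $R\cup Z$ are appended at the end of each vote.

Under $\alpha$, parts (i) and (iii) give the same score to all members of $R$, and they give no other candidate more. So there is a number $\lambda$ such that each $c\in R$ has score $\lambda+3k+1-\tau(c)$ in $V$, while each candidate outside $R$ has score at most $\lambda$.

An action changes any one score by at most $k$. Afterward $p$ has at least $\lambda+k+1$ points, and each candidate outside $R$ has at most $\lambda+k$. Each $c\in R$ has exactly $\lambda+3k+1+\mathrm{ex}(c)$. This proves property 1.

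For property 2, normalize the vector used on $R-D$. Parts (i) and (ii) affect the difference between two scores by at most $K$, and an action affects it by at most $2k$. So a lead of at least one point in $P$ gives a strict lead in the whole election.

If $I$ is a no-instance, then $D$ violates one of the inequalities. At least one of the $q+1$ candidates assigned to that inequality is not in $D$, and that candidate beats $p$ by part 1 of Lemma 4.9. If $D=D(H)$ for a good selection $H$, then $p$ beats everyone else by part 2 of Lemma 4.9. ❑

In these reductions, $p$ can either be made the unique winner of the runoff or cannot be made an overall winner at all. The hardness results therefore also hold if $p$ must win uniquely, or if ties in the runoff are resolved by further rounds or by lot.

### 4.3 Specific Voting Rules

The table applies Theorems 4.1–4.3 to familiar rules. Here $t$ is a constant, NPC stands for NP-complete, and each entry holds with and without revoting.

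| Rule | $d_X(m)$ for large $m$ | Coalition | Fixed $k\ge1$ | Bribery |
|---|---|---|---|---|
| Plurality | $0$ | P | P | NPC |
| $t$-approval, $t\ge2$ | $t-1$ | NPC | P | NPC |
| $t$-veto, $t\ge1$ | $t$ | NPC | P | NPC |
| $(2,1,\ldots,1,0)$ | $1$ | NPC | P | NPC |
| HalfApproval | $\lceil m/2\rceil-1$ | NPC | NPC | NPC |
| Borda | $m-2$ | NPC | NPC | NPC |
| Dowdall, $(1,\frac12,\ldots,\frac1m)$ | $m-2$ | NPC | NPC | NPC |

Without a runoff, one manipulator can handle any scoring rule greedily [BTT89], and coalitional manipulation is in P for all rules in the first five rows [HS16]. One-round bribery is in P for several rules, including Plurality, 2-approval, and Veto [FHH09, HS16]. With a runoff, bribery is NP-complete for every nontrivial pure rule.

For a fixed number of manipulators, the split between P and NP-completeness is unlikely to be exhaustive. Recall that the Exponential Time Hypothesis (ETH) implies FPT ≠ W[2] (see [CFK+15]).

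**Corollary 4.10** *Assume ETH. For each fixed $k\ge1$, manipulation of $\lceil\log_2m\rceil$-approval by $k$ manipulators with a same-system runoff is neither in P nor NP-complete, with or without revoting.*

**Proof.** The rule is pure, and $d_X(m)=\lceil\log_2m\rceil-1$ for large $m$. By part 2 of Theorem 4.2, the problem is not in P. By Proposition 4.6, it has a quasipolynomial-time algorithm. If it were NP-hard then 3SAT would have one too, contrary to ETH. ❑

## 5 Conclusions and Open Problems

For pure scoring rules and unweighted voters, we have determined when manipulation and bribery with a same-system runoff are easy. Assuming P ≠ NP, coalitional manipulation is easy only for Plurality and Triviality, up to finitely many vectors, and bribery is easy only for Triviality. For a fixed number of manipulators, assuming FPT ≠ W[2], the easy rules are exactly those with bounded $d_X$. Revoting changes none of these boundaries. So although [FHH16] shows that runoffs and revoting can lower complexity for artificial systems, neither turns a hard problem into an easy one in these classifications.

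Our hardness results are worst-case results, and they use large electorates in which many candidates tie exactly. It would be interesting to know which of them survive when the number of voters is bounded, or when the votes are single-peaked. The destructive problem, in which the goal is to make $p$ lose, is also open for general scoring rules with a runoff. Our reductions do not transfer to it, since they rely on $p$ having to beat many candidates at once.
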